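# Unique Factorization and Maximal Symmetric Groups of Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

To design a neural functional network (NFN) for transformers, one must know which weights define the same function. This paper answers that question for pre-norm transformers of any depth, without genericity. We prove that the values of such a transformer on two-token inputs determine its depth and each of its sublayers. The assumptions are that each attention sublayer has a nonzero value–output product and, when biases are present, that no feed-forward sublayer is constant. The theorem covers bias-free models with gated, ReLU or mixture-of-experts layers, and biased models with ReLU or GELU layers. For smooth bias-free decoders observed at all lengths, the nonzero sublayers are determined for every choice of weights. From these results we obtain a normal form for deep transformers, their maximal symmetric group, a polynomial-time test for functional equivalence, and a complete set of invariant features for NFNs. The proof continues the network to complex inputs at which the denominator of the first normalization vanishes.

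## 1 Introduction

NFNs take the weights of another network as input (Navon et al., 2023; Zhou et al., 2023). Their design starts from the transformations of those weights that preserve the function. Tran et al. (2025) found all such transformations for one nondegenerate multi-head attention module, and left open the same question for a full block. The models that NFNs are meant to process stack many blocks.

Depth raises a new possibility: part of the computation might move from one layer to another. Without normalization this happens. Two residual layers that write in directions that neither reads can be swapped or merged. Recent work excludes such moves for LLaMA-style decoders when each block has a head unlike the heads of all other blocks (Konda, 2026b).

We show that the normalization makes any such distinction between blocks unnecessary. Our theorems allow weights that are shared across blocks, quantized, of low rank or redundant. They also reach ReLU layers and discontinuous routing.

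### 1.1 Background

An input is a matrix $X\in\mathbb R^{L\times D}$ with rows $x_1,\dots,x_L$, where $D\ge3$. We write $x\cdot y=xy^\top$, with no conjugation when the vectors are complex.

**Normalization.** Fix $\varepsilon>0$ and put
$$q(x)=\varepsilon+x\cdot x,\qquad N(x)=\frac{x}{\sqrt{q(x)}},\qquad R_f(X)=X+f(N(X)).$$
The map $N$ acts on each row and sends $\mathbb R^D$ onto the open unit ball $\mathbb B$. It is RMSNorm, with the gain absorbed into the sublayer $f$.

**Attention.** An attention sublayer is
$$a(U)_i=c+\sum_h\sum_{j\in J_i}\alpha^h_{ij}\,u_jB^h,\qquad \alpha^h_{ij}=\frac{e^{\sigma^h_{ij}}}{\sum_{l\in J_i}e^{\sigma^h_{il}}},\qquad \sigma^h_{ij}=(u_iA^h_{i-j}+\beta^h)\cdot u_j,$$
where
$$A^h_m=W^{(Q,h)}\Theta^m(W^{(K,h)})^\top,\qquad B^h=W^{(V,h)}W^{(O,h)}.$$
The orthogonal $D_k\times D_k$ matrix $\Theta$ is the rotary encoding, and $\Theta=I$ if there is none. The factor $D_k^{-1/2}$ is absorbed into the weights. For $\Theta=I$, the vectors $\beta^h$ and $c$ account for all query, key, value and output biases. We fix one mask throughout: $J_i=\{1,\dots,L\}$, or $J_i=\{1,\dots,i\}$ (causal).

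**Feed-forward layers.** An MLP acts on each row by
$$g(u)=c+\sum_j\phi(\ell_j(u))\,C_j(u),\qquad \ell_j(u)=w_j\cdot u+b_j .$$
It is *plain* if $C_j(u)=v_j$ and *gated* if $C_j(u)=(y_j\cdot u)v_j$. The activation $\phi$ is ReLU, SiLU, GELU or the tanh form of GELU. A *mixture of experts* selects the MLPs with the $k$ largest linear router scores, breaking ties in a fixed order, and combines them with softmax weights.

**Transformers.** A transformer of depth $n$ is
$$T=R_{g_n}\circ R_{a_n}\circ\cdots\circ R_{g_1}\circ R_{a_1}.$$
We consider two families.

- The **bias-free family** has all $c,\beta^h,b_j$ equal to zero, and allows everything else above. It contains LLaMA- and Mixtral-style stacks.
- The **biased family** has arbitrary biases, $\Theta=I$, and plain MLPs with ReLU or exact GELU. By Remark 2, it contains pre-norm OPT- and ViT-style stacks.

### 1.2 Contribution

1. We prove that transformers in either family factor uniquely into sublayers, under nonvanishing conditions on single sublayers. The transformers compared may differ in depth and in their numbers of heads, neurons and experts.
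2. For smooth bias-free decoders, we remove every condition on the weights.
3. We describe all functional equivalences by a normal form. This gives the maximal symmetric group and a polynomial-time equivalence test.
4. We give features through which an NFN can approximate every continuous property of the function computed by a bias-free transformer.

**Organization.** Section 2 discusses earlier work. Sections 3, 4 and 5 state the results on factorization, symmetries and NFNs. The supplement contains all proofs.

## 2 Related Work

**Symmetries of feed-forward networks.** Sussmann (1992) identified shallow tanh networks. Fefferman (1994) identified generic deep ones from their complex singularities, and Vlačić and Bölcskei (2021) developed that method. We owe the use of analytic continuation to this line of work. Deep ReLU networks can have hidden symmetries (Grigsby et al., 2023), although most architectures admit identifiable parameters (Grillo and Montúfar, 2026). Dahlgren et al. (2026) identify generic polynomial residual networks without normalization, and exhibit degenerate ones in which neurons move between layers.

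**Symmetries of attention.** Tran et al. (2025, 2026) treat one multi-head module, without and with rotary encoding. Our Lemma C.1 adapts the device of repeating a token from the first of these papers. Henry et al. (2025) and Konda (2026a) treat plain stacks of single-head attention.

**Full transformers.** The closest work is Konda (2026b), on causal bias-free SwiGLU decoders. It identifies the weights under explicit generic conditions. It also identifies the sublayers, against any competitor of the same depth, if the context is longer than $3D_k$ and each block has a head whose pattern occurs in no other block. That paper recovers an unknown embedding as well, and allows $\varepsilon=0$ in the generic case; we do neither. It does not cover attention weights shared between blocks, different depths, biases, LayerNorm, GELU, ReLU or routing. Its method, like the extraction procedure of Lin et al. (2026), separates heads and neurons in an expansion at large real inputs. We also use that sublayers add bounded vectors at large inputs, but we isolate the whole first sublayer at once.

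**Expressivity of NFNs.** Dayan et al. (2026) prove universality theorems for permutation-equivariant weight-space networks.

## 3 Unique Factorization of a Deep Transformer

For mixtures of experts, equalities of functions below are meant almost everywhere.

**Theorem 3.1 (Unique factorization).** *Fix $L\ge2$. Let $T,T'$ be transformers of depths $n,n'$ from the same family. Assume that in both of them*

*(a) every attention sublayer has $\sum_hW^{(V,h)}W^{(O,h)}\ne0$,*

*(b) if the family is the biased one, no feed-forward sublayer is constant on $\mathbb B$.*

*Then the following are equivalent:*

1. *$T=T'$ on $\mathbb R^{L\times D}$.*
2. *$n=n'$, and for every $k$ we have $a_k=a_k'$ on $\mathbb B^L$ and $g_k=g_k'$ on $\mathbb B$.*

In particular, the output determines the residual stream at every depth. Longer inputs remove assumption (a) for decoders.

**Theorem 3.2 (Decoders with arbitrary weights).** *Let $T,T'$ be causal and bias-free, with $T=T'$ for every $L$.*

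1. *If neither uses ReLU or top-$k$ routing, then their ordered lists of nonzero sublayers are the same.*
2. *For arbitrary feed-forward sublayers, item 2 of Theorem 3.1 holds provided that no attention sublayer is zero at all lengths.*

**Corollary 3.3 (Depth is minimal).** *Suppose that $T$ satisfies (a) and that none of its feed-forward sublayers is constant on a nonempty open subset of $\mathbb B$. Let $T'$ be any transformer of the same family with $T'=T$ at some length. Then $n'\ge n$. If $n'=n$, then $T'$ satisfies (a) and (b).*

**Remark 1 (Necessity of the assumptions).** For $\varepsilon=0$, the map $f(u)=u=\phi(u)-\phi(-u)$ satisfies $R_f\circ R_f=R_{2f}$, so Theorem 3.2(1) fails. The MLPs $u\mapsto\pm\operatorname{ReLU}(\pm u\cdot e_1)e_1$ give commuting residual maps, so zero attention sublayers must be excluded for ReLU. A constant MLP can be traded against the bias of the preceding attention, so (b) is needed.

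**Remark 2 (LayerNorm and output probabilities).** LayerNorm is $N$ preceded by the projection $\Pi$ onto $\mathbf 1^\perp$. The projected stream is a transformer of our kind in dimension $D-1$. For $D\ge4$ the results apply to it, with (a) read as $\Pi\sum_hB^h\Pi\neq0$.

It also suffices to observe $\operatorname{softmax}(N(T(X))W)$, where $W$ is unknown and $u\mapsto uW$ is injective modulo $\mathbf 1$. Since $T(X)-X$ is bounded, letting $X$ grow determines $W$ modulo $\mathbf 1$. Injectivity of $N$ then determines $T$.

**Remark 3 (Idea of the proof).** As a complex token $x$ approaches the quadric $q(x)=0$, it stays bounded while $u=N(x)$ diverges. We choose the approach so that the first sublayer $f$ sends the stream to infinity in a real direction. All later sublayers then add bounded vectors, on every branch of their square roots. The output is therefore $f(u)+O(1)$, which identifies $f$.

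## 4 Normal Forms and the Maximal Symmetric Group

In this section and the next, all feed-forward sublayers are MLPs with one activation, either all plain or all gated. Each of our activations has the form $\phi(z)=z/2+\psi(z)$ with $\psi$ even.

**Definition 4.1 (Normal form).** The *pattern* of a head is $\mathcal A^h=((A^h_m)_{m\in\mathbb Z},\beta^h)$. In an attention sublayer, merge heads of equal pattern by adding their $B^h$, and delete heads with $B^h=0$. The normal form consists of $c$ and the set of remaining pairs $(\mathcal A^h,B^h)$.

Write an MLP as $P+\sum_j\psi(\ell_j)C_j$, with $P=c+\frac12\sum_j\ell_jC_j$. Move into $P$ the terms with $w_j=0$. For ReLU, also move into $P$ the terms with $|b_j|\ge|w_j|$, which are polynomial on $\mathbb B$, and rescale the others so that $\|w_j\|_\infty=1$. Merge terms with $\ell_j=\pm\ell_l$, and delete terms with $C_j=0$. The normal form consists of $P$ and the set of remaining pairs $(\pm\ell_j,C_j)$.

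For a single sublayer of a bias-free SwiGLU decoder, these data correspond to the head and gate measures of Konda (2026b).

**Theorem 4.2 (All functional equivalences).** *Let $T,T'$ satisfy the assumptions on architecture and weights of Theorem 3.1, or of either part of Theorem 3.2. Then $T=T'$ for every $L$ if and only if their nonzero sublayers have, in order, the same normal forms. For rational weights and rational $\Theta$, this is decidable in deterministic polynomial time.*

By contrast, equivalence of ordinary ReLU networks is coNP-complete already for two hidden layers (Stargalla et al., 2025).

Now fix an architecture whose attention has no biases. Let $\mathcal G$ be the group generated by the following operations within single sublayers:

- permutations of heads and of neurons;
- $(W^{(Q,h)},W^{(K,h)})\mapsto(W^{(Q,h)}S,W^{(K,h)}S^{-\top})$, for invertible $S$ commuting with $\Theta$;
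- $(W^{(V,h)},W^{(O,h)})\mapsto(W^{(V,h)}S,S^{-1}W^{(O,h)})$, for $S\in\operatorname{GL}_{D_v}(\mathbb R)$;
- $(\ell_j,v_j)\mapsto(\lambda\ell_j,v_j/\lambda)$ for $\lambda>0$, if $\phi$ is ReLU;
- $(y_j,v_j)\mapsto(\lambda y_j,v_j/\lambda)$ for $\lambda\ne0$, if the MLPs are gated.

**Theorem 4.3 (Maximal symmetric group).** *Let $T,T'$ have this architecture and satisfy (a) and (b). Assume that in each sublayer of $T$*

*(c) no head or neuron is moved, merged or deleted in forming the normal form,*

*(d) $\operatorname{rank}A_0^h=D_k$ and $\operatorname{rank}B^h=D_v$ for every head,*

*(e) no nonempty set of neurons has a constant sum $\sum_j\ell_jC_j$.*

*Then $T=T'$ for every $L$ if and only if their weights lie in the same $\mathcal G$-orbit.*

## 5 Complete Invariant Features for Transformers

Fix a bias-free architecture. To each attention sublayer attach the features
$$\sum_h\pi(A_1^h,\dots,A^h_{D_k})\,B^h,$$
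where $\pi$ ranges over all monomials in the matrix entries. To each MLP attach the coefficients of $P$ and of $\sum_j\pi(w_j)C_j$, where $\pi$ ranges over monomials of positive even degree. For ReLU, replace $\pi(w)$ by $|w|\pi(w/|w|)$, extended by zero at $w=0$. These features extend the head sums in the invariant layer of Tran et al. (2025) by coupling each pattern to its own value matrix.

**Theorem 5.1 (Invariance and universality).** *Let $K$ be a compact set of weights satisfying (a). A function $K\to\mathbb R$ is a uniform limit of polynomials in these features if and only if it is continuous and depends only on the function that the transformer computes at all lengths.*

## 6 Conclusion

In the pre-norm transformers studied here, every functional equivalence takes place inside a single sublayer. The symmetry theory of one module therefore gives the symmetry theory of the whole stack. The results concern exact equality on continuous inputs, with a common $\varepsilon>0$. They give no stability estimate. They do not cover finite vocabularies, post-norm stacks, or the block without residual connections used by Tran et al. (2025).

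---

# Supplement to "Unique Factorization and Maximal Symmetric Groups of Deep Transformers"

Below, $\mathrm i=\sqrt{-1}$. The word "generic" refers only to auxiliary inputs, which are chosen outside the zero sets of finitely many nonzero analytic functions.

## A Complex Runs of a Residual Network

A *letter* is a map $f=f_1/f_0$, where $f_1:\mathbb C^{L\times D}\to\mathbb C^{L\times D}$ and $f_0:\mathbb C^{L\times D}\to\mathbb C$ are entire and real at real points, and $f_0$ has no real zero. A *word* is a finite list of letters. It defines a real-analytic map on $\mathbb R^{L\times D}$ by composing the maps $R_f$, with the first letter acting first. Equations between words are equations between these maps. Two words *coincide* if they are the same list.

**Lemma A.1.** *If $f$ is a letter, $G,G'$ are real-analytic maps, and $G\circ R_f=G'\circ R_f$, then $G=G'$.*

*Proof.* We have $\|DN(x)\|\le q(x)^{-1/2}$, and $Df$ is bounded on $\mathbb B^L$. Hence $DR_f\to I$ as all rows grow. The image of $R_f$ thus contains an open set, on which $G=G'$. ∎

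Embed $\mathbb C^D$ in complex projective space $\mathbb P^D$ by $x\mapsto[x:1]$. A *step* of $f$ starts from a point of $(\mathbb P^D)^L$ with rows $[y_i:\tau_i]$. It chooses a square root $r_i$ of $\varepsilon\tau_i^2+y_i\cdot y_i$ for each $i$, sets $u_i=y_i/r_i$, and moves to the point with rows
$$[\,y_i+\tau_if(U)_i:\tau_i\,].$$
The step is defined if all $r_i\ne0$ and $f_0(U)\ne0$. Its *increment* is $f(U)$. A *run* of a word takes one step for each letter. A point is *regular* for the word if every run from it is defined.

Three facts follow by induction on the length of the word.

- Regular points form an open set, and near each of them all increments of all runs are bounded.
- Every real point of $(\mathbb P^D)^L$ is regular.
- A row at infinity never moves.

Call complex matrices $(X,U)$ a *normalized pair* if $x_i=r_iu_i$ with $r_i^2=q(x_i)\ne0$ for all $i$.

**Lemma A.2 (Comparison).** *Suppose $G\circ R_f=G'\circ R_g$ for words $G,G'$ and letters $f,g$. Take a sequence of normalized pairs $(X,U)$ at which $f$ and $g$ are defined. If $X+f(U)$ converges to a regular point of $G$ and $X+g(U)$ converges to a regular point of $G'$, then $f(U)-g(U)$ is bounded.*

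*Proof.* The equations $r_i^2=q(x_i)$ define a product of smooth irreducible affine quadrics. Remove the points where some $r_i=0$, and then those where $f_0(U)g_0(U)=0$. A connected complex manifold stays connected when the zero set of a nonzero holomorphic function is removed. We thus obtain a connected manifold $\mathcal M$.

Let $\mathcal M^\circ\subset\mathcal M$ be the set where $X+f(U)$ is regular for $G$ and $X+g(U)$ is regular for $G'$. We claim that it is connected. Suppose that we have a connected open set, containing the real points, on which all runs are defined up to some stage. Locally the runs are holomorphic, and a change of local square roots permutes them. Hence the product over all runs of the next quantities required to be nonzero is a single-valued holomorphic function. These quantities are either values of $q$ or values of a denominator, so the product is nonzero at real points. Removing its zero set preserves connectedness. Finitely many such removals give $\mathcal M^\circ$.

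Let $E$ range over the endpoints of the runs of $G$ from $X+f(U)$, and $E'$ over those of $G'$ from $X+g(U)$. For a linear functional $\Lambda$, the product $\prod_{E,E'}\Lambda(E-E')$ is holomorphic on $\mathcal M^\circ$. By hypothesis it vanishes when $X$ is real and all $r_i>0$. Near such a point $X$ is a holomorphic coordinate, so the product vanishes identically. Since $\Lambda$ is arbitrary, at every point of $\mathcal M^\circ$ some $E$ equals some $E'$.

Our sequence eventually lies in $\mathcal M^\circ$. The equation $E=E'$ expresses $f(U)-g(U)$ as a difference of two sums of increments, and these are bounded. ∎

We will specify only $U$ and recover $X$ from $r_i^2=\varepsilon/(1-u_i\cdot u_i)$. If $u\to0$, then $x\to0$. If $u=\lambda(z+o(1))$ with $|\lambda|\to\infty$ and $z\cdot z\ne0$, then $x$ is bounded. If moreover $q(z)=0$, the root can be chosen so that $x\to z$.

A sequence in $\mathbb C^D$ *escapes* if it converges in $\mathbb P^D$ to a real point at infinity. Adding a bounded sequence does not change that limit.

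**Lemma A.3 (Recurrence).** *Let $\theta_1,\dots,\theta_m$ be real polynomials vanishing at $0$, and let $\delta\in\mathbb R$. Along some sequence $t\to+\infty$, we have $e^{\mathrm i\theta_l(t)}\to e^{\mathrm i\theta_l(\delta)}$ for all $l$.*

*Proof.* Choose a $\mathbb Z$-basis of the group generated by the $\theta_l$. Each nonzero element $\theta$ of this group is a nonconstant polynomial, so the mean of $e^{\mathrm i\theta}$ over $[0,S]$ tends to zero as $S\to\infty$. By Weyl's criterion, the basis is equidistributed modulo $2\pi$. It therefore approaches its value at $\delta$ at arbitrarily large times. ∎

## B Unique Factorization on One Token

In this section $L=1$. We use two real vector spaces of letters.

The space $\mathcal T_0$ consists of the finite sums
$$f(u)=\frac1{Z(u)}\sum_{w,p}E_w(u)\,e^{p(u)}P_{w,p}(u).\tag{1}$$
Here each $p$ is an odd real polynomial, possibly zero, and $Z$ is a nonempty sum of exponentials of such polynomials. We set $E_0=1$ and $E_w(u)=\operatorname{erf}(w\cdot u)$ for real $w\ne0$. The $P_{w,p}$ are real polynomial maps vanishing at $0$.

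The space $\mathcal T_1$ consists of the maps
$$f(u)=uM+m+\sum_j\ell_j(u)\operatorname{erf}(\ell_j(u))\,v_j.\tag{2}$$
After merging terms, we may assume that the $w_j$ and $v_j$ are nonzero, the $\ell_j$ are distinct, and no two $w_j$ are opposite.

SiLU and the tanh form of GELU both equal $ze^{p(z)}/(1+e^{p(z)})$ with $p$ odd. So once its ReLU signs and selected experts are fixed, a feed-forward sublayer lies in $\mathcal T_0$ for the bias-free family and in $\mathcal T_1$ for the biased family.

### B.1 Escaping sequences

**Lemma B.1.** *Take finitely many nonzero $f\in\mathcal T_0$. For generic $\omega\in\mathbb R^D$, there is a sequence $t\to\infty$ along which every $f(\mathrm it\omega)$ is defined and escapes.*

*Proof.* In (1), merge terms so that the $w$ are distinct up to sign and, for each $w$, the $p$ are distinct. Discard zero terms. For generic $\omega$, the numbers $|w\cdot\omega|$ are distinct and vanish only for $w=0$. Also, distinct $p$ give distinct polynomials $p(z\omega)$, and no leading homogeneous part of a $P_{w,p}$ vanishes at $\omega$.

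Take the occurring $w$ with the largest $|w\cdot\omega|$. Let $d\ge1$ be the largest degree of its $P_{w,p}$, and put
$$\gamma(z)=\sum_pe^{p(z\omega)}P^{(d)}_{w,p}(\omega),$$
where $P^{(d)}$ denotes the part of degree $d$. Exponentials of distinct polynomials vanishing at $0$ are linearly independent. Hence $\gamma(z)=z^k(v+O(z))$ for some $k\ge0$ and some real $v\ne0$.

For small $\delta>0$, both $\gamma(\mathrm i\delta)$ and $Z(\mathrm i\delta\omega)$ are nonzero. All exponents are purely imaginary at $u=\mathrm it\omega$, and $|\operatorname{erf}(\mathrm iy)|\sim e^{y^2}/(\sqrt\pi|y|)$. So Lemma A.3 gives one sequence along which, for all the given $f$,
$$\frac{f(\mathrm it\omega)}{(\mathrm it)^dE_w(\mathrm it\omega)}\longrightarrow\frac{\gamma(\mathrm i\delta)}{Z(\mathrm i\delta\omega)}.$$
Thus $f(\mathrm it\omega)\to[\gamma(\mathrm i\delta):0]$. This point tends to $[v:0]$ as $\delta\to0$, and a diagonal sequence finishes the proof. ∎

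Say that $z\in\mathbb C^D$ *separates* the map (2) if the numbers $(w\cdot z)^2$ are nonzero and distinct, as $w$ ranges over the distinct vectors among the $w_j$.

**Lemma B.2.** *Let $z$ separate $f\in\mathcal T_1$. For all real $\theta$ outside a discrete set, the following holds whenever $u=te^{\mathrm i\theta}(z+o(1))$ and $t\to+\infty$. If $\operatorname{Re}\big[(e^{\mathrm i\theta}w_j\cdot z)^2\big]<0$ for some $j$, then $f(u)$ escapes and grows faster than every power of $t$. Otherwise $f(u)=O(t)$.*

*Proof.* The classical asymptotic formula for the error function gives
$$\zeta\operatorname{erf}\zeta=\pm\zeta-\pi^{-1/2}e^{-\zeta^2}(1+o(1))\qquad(|\zeta|\to\infty),$$
uniformly in $\arg\zeta$, where the sign is chosen so that $\operatorname{Re}(\pm\zeta)\ge0$. Exclude each $\theta$ for which some $e^{\mathrm i\theta}w\cdot z$, its square, or a difference of two distinct such squares has zero real part.

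For $j\neq l$, the quantity $\operatorname{Re}(\ell_j^2-\ell_l^2)$ then tends to $+\infty$ or $-\infty$. It has order $t^2$ if $w_j\ne w_l$, and order $t$ if $w_j=w_l$. So one exponential dominates the others. In the first case it grows faster than every power of $t$, and $f(u)\to[v_j:0]$ for the dominant $j$. In the second case all exponentials decay. ∎

Take $z$ real and generic, and $\theta$ near $\pi/3$. It follows that finitely many nonconstant members of $\mathcal T_1$, affine ones included, escape along a common sequence with $x$ bounded.

### B.2 Shifted quadrics

Lemma A.2 does not detect an additive constant in a letter. Such a constant shifts the quadric of the next normalization, and the following lemma detects that shift.

**Lemma B.3.** *Let $F$ be a word in $\mathcal T_1$ with nonconstant first letter $f$, and let $c\ne0$ be real. Then $\mathcal Q_c=\{x\in\mathbb C^D:q(x-c)=0\}$ contains a regular point of $F$.*

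*Proof.* On $\mathcal Q_c$ we have $q(x)=2c\cdot x-c\cdot c$. Let $z=e+\mathrm ie'$ for real orthonormal $e,e'$. If $e$ avoids finitely many hyperplanes, then $c\cdot z\ne0$ and $z$ separates all letters of $F$. The curve
$$x(\tau)=c+\tau z-\frac{\varepsilon\bar z}{4\tau}$$
lies on $\mathcal Q_c$, because $z\cdot z=0$ and $z\cdot\bar z=2$. Let $\tau\to\infty$ along a ray in $\mathbb C$. The two normalized values of $x(\tau)$ are
$$u=\pm(2c\cdot z)^{-1/2}\,\tau^{1/2}(z+o(1)).$$

**Case 1: $f$ is not affine.** By Lemma B.2, on a suitable ray $x+f(u)$ escapes for both signs. The limits are regular for the remaining letters. Hence $x(\tau)$ is eventually regular for $F$.

**Case 2: $f(u)=uM+m$, and $M+M^\top$ is not scalar.** We may choose $e,e'$ so that also $eMe^\top\ne e'Me'^\top$. Then $zMz^\top\ne0$. After the first step, the state $y$ satisfies
$$y=\tau(z+o(1)),\qquad q(y)=\tau^{3/2}(\gamma+o(1)),\qquad \gamma=\pm\frac{2zMz^\top}{\sqrt{2c\cdot z}}\neq0.\tag{3}$$
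While (3) holds, the normalized values are $\pm\gamma^{-1/2}\tau^{1/4}(z+o(1))$. Choose the ray so that Lemma B.2 applies to all letters and all signs. Each further step then has one of two effects. It may make the state escape, after which the rest of the run is eventually defined. Otherwise it adds $O(|\tau|^{1/4})$, which changes $q(y)$ by $O(|\tau|^{5/4})$ and preserves (3). So all runs are eventually defined.

**Case 3: $f(u)=uM+m$, and $M=\rho I+K$ with $K$ skew-symmetric.** The largest eigenvalue of $S=MM^\top=\rho^2I+KK^\top$ has multiplicity at least two. Put $\kappa=\varepsilon+|c|^2/4$. For every real unit vector $e\perp c$, the point $\xi=c/2+\mathrm i\sqrt\kappa\,e$ lies on $\mathcal Q_0\cap\mathcal Q_c$, and
$$\xi S\xi^\top=\tfrac14cSc^\top-\kappa\,eSe^\top+\mathrm i\sqrt\kappa\,cSe^\top.$$
Suppose this vanishes for all $e$. Then $c$ is an eigenvector of $S$, say with eigenvalue $s$, and $S$ acts on $c^\perp$ as the scalar $s|c|^2/(4\kappa)$. Since $S\ne0$ and $|c|^2<4\kappa$, the largest eigenvalue is simple, a contradiction.

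So some $\xi$ has $\xi M\cdot\xi M\ne0$. The irreducible quadric $\mathcal Q_c$ lies in no hyperplane, so we can let $x\to\xi$ in $\mathcal Q_c$ with $q(x)\ne0$. Both first steps converge to $[\xi M:0]$. This point is regular for the remaining letters, because they are entire. Hence $x$ is eventually regular for $F$. ∎

### B.3 Cancelling letters

**Proposition B.4.** *Let $F,F'$ be words of nonconstant letters, with $F(x)=F'(x+c)$ for all real $x$. Suppose that either all letters lie in $\mathcal T_0$ and $c=0$, or all letters lie in $\mathcal T_1$. Then $c=0$ and the words coincide.*

*Proof.* We induct on the total length. The claim is clear for two empty words. By symmetry, let $F=G\circ R_f$. Viewing $c$ as a constant letter, we have $G\circ R_f=F'\circ R_c$. If $F'$ were empty, every point would be regular for it, and a sequence along which $f$ escapes would contradict Lemma A.2. So $F'=G'\circ R_g$.

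Suppose $c\ne0$. By Lemma B.3, the point $\xi+c$ is regular for $F'$ for all $\xi$ in a nonempty open subset of $\mathcal Q_0$. The multiples of these $\xi$ fill an open subset of $\mathbb C^D$, so no nonzero homogeneous polynomial vanishes on all of them. Choose one that separates $f$. If $f(u)=uM+m$ is affine, require also $\xi M\cdot\xi M\ne0$.

Take $u=te^{\mathrm i\theta}\xi$ and $x\to\xi$. For suitable $\theta$, the point $x+f(u)$ either escapes by Lemma B.2 or tends to $[\xi M:0]$. Both limits are regular for $G$, while $f(u)-c$ is unbounded. This contradicts Lemma A.2, so $c=0$.

If $f-g$ were nonconstant, Section B.1 would give a sequence along which $f$, $g$ and $f-g$ all escape, again contradicting Lemma A.2. Thus $g=f+c'$ for a constant $c'$. In $\mathcal T_0$ we have $c'=0$, since its members vanish at $0$. Lemma A.1 gives $G(y)=G'(y+c')$, and the induction hypothesis applies. ∎

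## C Unique Factorization on Several Tokens

Members of $\mathcal T_0$ and $\mathcal T_1$ now act on each row, and we call them *tokenwise* letters. Attention letters and tokenwise letters both preserve the set of inputs whose rows are all equal. There a letter $f$ acts by a one-token letter $\bar f$. For attention $\bar a(u)=c+u\sum_hB^h$, and for a tokenwise letter $\bar g=g$.

For $L\ge2$, an attention sublayer with $\bar a$ nonconstant is not tokenwise. Indeed, at $U=0$,
$$\partial a_L/\partial u_1=\tfrac1L\textstyle\sum_hB^h\ne0.\tag{4}$$

The rotary matrices are invertible. So by the Cayley–Hamilton theorem, two sequences $(A_m)$ and $(A'_m)$ that agree for $1\le m\le D_k+D_k'$ agree for all $m\in\mathbb Z$.

**Lemma C.1 (Independence of heads).** *Let $a$ be an attention sublayer in normal form, with at least one head. For all large $L$, neither $a(U)_L$ nor $a^*(U)=\sum_h\alpha^h_{LL}u_LB^h$ vanishes identically.*

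*Proof.* Let $Z^h(U)=\sum_{j\le L}e^{\sigma^h_{Lj}}$. For $j<L$, its gradient in $u_j$ at $u_j=0$ is $u_LA^h_{L-j}+\beta^h$. So for some fixed large $L$ the functions $Z^h$ are pairwise distinct.

Place $\nu$ zero tokens before $U$. These have score zero and value zero. The two expressions become
$$c+\sum_h\frac{\sum_je^{\sigma^h_{Lj}}u_jB^h}{\nu+Z^h(U)}\qquad\text{and}\qquad\sum_h\frac{e^{\sigma^h_{LL}}u_LB^h}{\nu+Z^h(U)}.$$
For generic $U$, these rational functions of $\nu$ have distinct poles with nonzero residues. They are therefore nonzero for all large $\nu$. ∎

In the next lemma, either letter may also use the mask $J_i=\{i\}$. This covers tokenwise affine maps.

**Lemma C.2.** *Let $f,g$ be attention letters of the same family, with $\bar f=\bar g$ nonconstant. If $G\circ R_f=G'\circ R_g$ for words $G,G'$, then $f=g$.*

*Proof.* **Bias-free family.** Take a generic real $\Omega\in\mathbb R^{L\times D}$ and set $U=\lambda\Omega$, with $\lambda^2=1+\mathrm it$. Every score is $1+\mathrm it$ times its value at $\Omega$. Lemma A.3 with $\delta=0$ gives a sequence along which
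$$f(U)/\lambda\to f(\Omega),\qquad g(U)/\lambda\to g(\Omega).$$
No row of $f$ or $g$ vanishes identically, because $\bar f=\bar g\ne0$. So all rows of $f(U)$ and $g(U)$ escape. Lemma A.2 gives $f(\Omega)=g(\Omega)$.

**Biased family.** Write $\bar f(u)=uM+c$, and fix a row $k$. Take real $\omega$ with $\omega M\ne0$, and real $\eta_1,\dots,\eta_L$ with $\eta_k=0$. Let $U(t)$ have rows $t^2\omega+\mathrm it\eta_j$. Up to terms independent of $j$, the scores in row $l$ are
$$\mathrm it\,(t^2\omega A^h+\beta^h)\cdot\eta_j-t^2\,\eta_lA^h\cdot\eta_j .$$
Choose $\delta>0$ so small that at $t=\delta$ all their imaginary parts lie in $(-\pi/4,\pi/4)$. Follow the sequence that Lemma A.3 gives for these imaginary parts. Eventually the exponentials of the scores lie in the sector $|\arg z|\le\pi/3$, so all attention weights have modulus at most $2$. Every row of $f(U(t))$ and of $g(U(t))$ is then $t^2\omega M+O(t)$, and escapes.

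In row $k$ the displayed scores are purely imaginary, so the weights converge to their values at $t=\delta$. Since $\bar f=\bar g$, this gives
$$\frac{(f-g)(U(t))_k}{\mathrm it}\longrightarrow\frac{(f-g)(U(\delta))_k}{\mathrm i\delta}.$$
By Lemma A.2 the limit is zero. For fixed $\delta$ this holds on an open set of real $(\omega,(\eta_j)_{j\ne k})$. The map from these variables to $U(\delta)$ extends to a complex linear isomorphism. Hence the meromorphic function $(f-g)_k$ vanishes identically. ∎

**Lemma C.3.** *Consider words of nonzero causal bias-free attention sublayers and nonzero members of $\mathcal T_0$. Suppose $G\circ R_f=F'$ at every length, where $f$ is an attention sublayer. Then the first letter of $F'$ is the attention sublayer $f$.*

*Proof.* Put $f$ in normal form, and fix a large $L$. For generic real $\Omega$ with rows $\omega_1,\dots,\omega_{L-1},\omega$, let
$$U=(\omega_1/\lambda,\dots,\omega_{L-1}/\lambda,\ \lambda\omega),\qquad|\lambda|\to\infty.$$
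The scores $\sigma^h_{Lj}$ with $j<L$ do not depend on $\lambda$. The remaining score of the last row is $\lambda^2\rho^h$, where $\rho^h=\omega A_0^h\omega^\top$.

**Case 1: $F'$ is empty or begins with an attention sublayer $g$.** Put $g=0$ if $F'$ is empty. Take $\lambda^2=1+\mathrm it$, along the sequence of Lemma A.3 with $\delta=0$. Then
$$f(U)_L/\lambda\to f^*(\Omega),\qquad g(U)_L/\lambda\to g^*(\Omega).$$
By causality all earlier rows tend to $0$. By Lemma C.1, the last row escapes under $f$, and also under $g$ when $F'$ is nonempty. Lemma A.2 gives $(f-g)^*=0$ for all large $L$. Lemma C.1 then gives $f=g$. In particular, $F'$ is not empty.

It remains to exclude $F'=G'\circ R_g$ with $g$ tokenwise.

**Case 2: $g$ is tokenwise and $\bar f\ne0$.** Restrict to inputs with equal rows and delete zero letters. Proposition B.4 gives $g=\bar f$. Lemma C.2 then gives $f=g$, contradicting (4).

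**Case 3: $g$ is tokenwise and $\bar f=0$.** Now $f$ has at least two heads, so we may assume that head $1$ has a nonzero pattern.

Place $\nu$ zero tokens before the input. They stay zero in every layer. With $\mu=1/\nu$, each head acts on the other rows by
$$\frac{\mu\sum_{j\le i}e^{\sigma_{ij}}u_jB}{1+\mu\sum_{j\le i}e^{\sigma_{ij}}}.$$
At a real input, both networks are analytic in $\mu$ near $[0,\infty)$ and agree at every $\mu=1/\nu$. They therefore agree for all $\mu\ge0$. Treat $\mu\in\mathbb C$ as a further coordinate that no step changes. The proof of Lemma A.2 applies unchanged to this enlarged state, using the real points with $\mu>0$.

Take $\lambda=\mathrm it$, along a sequence from Lemma B.1 for which $g(\lambda\omega)$ escapes to a point $[v':0]$. For the heads of $f$, the sums in the last row are
$$Z^h=\zeta^h+e^{-t^2\rho^h},\qquad\zeta^h=\sum_{j<L}e^{\sigma^h_{Lj}}.$$
The gradient computation in Lemma C.1 shows that the $\zeta^h$ are distinct for generic $\Omega$. Hence the $Z^h$ are distinct for large $t$. The numerator of head $1$ in the last row is $\mu$ times
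$$\lambda e^{-t^2\rho^1}\omega B^1+\lambda^{-1}\sum_{j<L}e^{\sigma^1_{Lj}}\omega_jB^1 .$$
Its projective class tends to that of a real vector $v\ne0$. This vector is $\omega B^1$ if $\rho^1\le0$, and $\sum_{j<L}e^{\sigma^1_{Lj}}\omega_jB^1$ if $\rho^1>0$.

For each $t$, choose $\mu$ so close to the pole $-1/Z^1$ that, along the sequence,
$$f(U)_L\to[v:0],\qquad |f(U)_L-g(u_L)|\to\infty,\qquad\mu\to\mu_0=-1/Z_\infty .$$
Here $Z_\infty$ equals $\infty$, $\zeta^1+1$ or $\zeta^1$, according as $\rho^1$ is negative, zero or positive.

Suppose that
$$Z_\infty\notin\{1,\dots,L-1\}\cup\{L-1+e^{\hat vA_0\hat v^\top}\},\tag{5}$$
where $\hat v\in\{v/|v|,v'/|v'|\}$ and $A_0$ ranges over the heads in $G$ and $G'$. Then the two states after the first step converge to $(0,\dots,0,[v:0])$ and $(0,\dots,0,[v':0])$. Every later step fixes these points. The attention denominators it meets are $1+\mu_0Z$, with $Z$ in the set on the right of (5), so they are nonzero. Both limits are thus regular at $\mu_0$, contradicting Lemma A.2.

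It remains to arrange (5), which is automatic if $\rho^1<0$. Otherwise, replace each $\omega_j$ with $j<L$ by $\delta\omega_j$, for a small $\delta>0$. By analyticity in $\delta$, this preserves the generic conditions above, and it does not change $v'$. Since head $1$ has a nonzero pattern, $\zeta^1$ tends to $L-1$ as $\delta\to0$ without being equal to it. If $\rho^1>0$, then (5) follows because $e^{\hat vA_0\hat v^\top}$ has a positive lower bound over real unit vectors. If $\rho^1=0$, it follows because the finite set in (5) does not depend on $\delta$. ∎

**Proposition C.4.** *Let $F,F'$ be words of attention sublayers of one family and nonconstant tokenwise letters from the corresponding space $\mathcal T_0$ or $\mathcal T_1$. Assume one of the following.*

1. *Every attention letter has $\bar a$ nonconstant, and $F=F'$ at one length $L\ge2$.*
2. *The attention letters are causal, bias-free and nonzero, and $F=F'$ at every length.*

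*Then the words coincide at the lengths concerned, and attention letters correspond to attention letters.*

*Proof.* By Lemma A.1 and induction, it suffices to show that either both words are empty or they have the same first letter. Restrict to inputs with equal rows, delete zero letters, and apply Proposition B.4.

Under assumption 1, this shows that the words have equal length and that their first letters satisfy $\bar f=\bar g$. If both are tokenwise, then $f=g$. Otherwise $\bar f$ is affine, and Lemma C.2 gives $f=g$. By (4), both are then attention letters.

Under assumption 2, Lemma C.3 applies if either word begins with attention. If neither does, their first letters survive the restriction, and Proposition B.4 gives the claim. ∎

## D Proofs of the Main Theorems

### D.1 Theorems 3.1 and 3.2 and Corollary 3.3

In Theorem 3.1, item 2 clearly implies item 1. For the almost-everywhere version, note that each $R_f$ is piecewise analytic. By the proof of Lemma A.1, no piece has identically zero Jacobian determinant, so preimages of null sets are null.

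Now suppose $T=T'$. The ReLU kinks and routing boundaries of both networks lie in finitely many hyperplanes. Let $\omega$ be a unit vector on none of them. Near $\omega$, each feed-forward sublayer $g$ equals a member $g^\omega$ of $\mathcal T_0$ or $\mathcal T_1$. Let $T^\omega$ be the word obtained by replacing every $g$ by $g^\omega$.

All sublayers are bounded on $\mathbb B^L$. So if every row of $X$ is within distance $1$ of $t\omega$ and $t$ is large, all normalized states are close to $\omega$. On this open set $T=T^\omega$ and $T'=T'^\omega$. By analyticity, $T^\omega=T'^\omega$ on all of $\mathbb R^{L\times D}$.

**Bias-free family.** Delete zero letters and apply Proposition C.4. Without ReLU or top-$k$ routing we have $g^\omega=g$, which proves Theorem 3.2(1). In the other cases no attention letter was deleted. Hence $n=n'$, $a_k=a_k'$ and $g_k^\omega=g_k'^\omega$ for all $k$ and all such $\omega$. The hyperplanes pass through the origin, so each cell of their complement contains a unit vector. Thus $g_k=g_k'$ off the hyperplanes, and everywhere when both maps are continuous.

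**Biased family.** We first prove a claim. Let $g$ be a member of $\mathcal T_1$ plus a plain ReLU MLP. If all its pieces $g^\omega$ are constant, then $g$ is constant on $\mathbb B$.

Suppose that a term $\frac12|\ell|v$ survives in the normal form of the ReLU part. Its hyperplane cuts the unit sphere transversally in a sphere of dimension $D-2\ge1$. That sphere contains a point on none of the other hyperplanes. The two pieces adjacent to this point differ by the nonconstant map $\ell v$, which is impossible. So $g$ is analytic on $\mathbb B$, and the claim follows.

Absorb each constant $g_k^\omega$ into the bias of $a_k$, do the same in $T'$, and apply Proposition C.4. We obtain $n=n'$ and constants $d_k$ with
$$a_k-a_k'=d_k=g_k'^\omega-g_k^\omega .$$
Moreover, $d_k=0$ if $g_k^\omega$ is nonconstant. The left side shows that $d_k$ does not depend on $\omega$. By (b) and the claim, some $g_k^\omega$ is nonconstant, so $d_k=0$. Applying the claim to $g_k-g_k'$ gives $g_k=g_k'$ on $\mathbb B$.

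**Corollary 3.3.** Restrict $T^\omega=T'^\omega$ to inputs with equal rows. Absorb every constant letter into the preceding letter, or into a translation of the input. By Proposition B.4, the two words have equally many nonconstant letters. The first has $2n$ and the second has at most $2n'$, so $n'\ge n$. If $n'=n$, all letters of the second are nonconstant, which gives (a) and (b). ∎

### D.2 Theorem 4.2

Equal normal forms give equal sublayers. Conversely, by Section D.1 it suffices to show that a sublayer determines its normal form. Taking differences, it suffices to show that a sublayer with a surviving head or neuron is nonzero. For attention this is Lemma C.1. For MLPs there are three cases.

- For ReLU, the polynomial pieces on the two sides of a generic point of $\{\ell_j=0\}\cap\mathbb B$ differ by $\ell_jC_j\ne0$.
- For GELU with biases, Lemma B.2 shows that the map is unbounded on $\mathbb C^D$.
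- For a smooth activation without biases, $\psi$ has infinitely many nonzero Taylor coefficients. If the MLP vanished on the line through $\omega$, then $\sum_j(w_j\cdot\omega)^{2m}C_j(\omega)=0$ for infinitely many $m$. For generic $\omega$, the term with the largest $|w_j\cdot\omega|$ makes this impossible.

Forming and comparing normal forms takes polynomially many rational operations on numbers of polynomial size. In particular, two patterns are compared through $\beta$ and the matrices $A_m$ with $1\le m\le D_k+D_k'$. ∎

### D.3 Theorem 4.3

The generators of $\mathcal G$ preserve each sublayer. Conversely, suppose $T=T'$ for every $L$. Corresponding sublayers then have equal normal forms. By (c) and a count, nothing is moved, merged or deleted in $T'$ either. After permutations, heads and neurons correspond one to one.

For a head, $A_0=A_0'$ and $B=B'$. By (d), their factors are rank factorizations, so they differ by invertible matrices as in the definition of $\mathcal G$. The equality $A_1=A_1'$ forces the query–key matrix $S$ to satisfy $S\Theta S^{-1}=\Theta$.

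For neurons, after positive rescaling in the ReLU case, we have $\ell_j'=\pm\ell_j$ and $C_j'=C_j$. The equality $P=P'$ says that $\sum_j\ell_jC_j$, taken over the neurons with a minus sign, equals $c'-c$. By (e) there are no such neurons, and so $c=c'$. For gated MLPs, the nonzero map $C_j$ determines $(y_j,v_j)$ up to the listed scaling. ∎

### D.4 Theorem 5.1

Each feature is continuous and depends only on a normal form. By Theorems 3.1 and 4.2, it depends only on the function computed. The same is then true of uniform limits of polynomials in the features.

Conversely, polynomials interpolate arbitrary values on a finite set of patterns. Even polynomials vanishing at $0$ do the same on a finite set of pairs $\pm w\ne0$. So two weight settings have the same features exactly when they have the same normal forms, that is, exactly when they compute the same function.

The features therefore identify the quotient of $K$ by functional equivalence with a compact subset of a product of real lines. A continuous function that depends only on the function computed descends to this quotient. There the features separate points, and the Stone–Weierstrass theorem applies. ∎
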